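# Bearing-Only Formation Control: The Directed Topologies That Are Stable for All Generic Targets and Reciprocal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bearing-only formation controller in which each agent moves along a weighted sum of its bearing errors. In every dimension $d\ge2$, we determine the directed sensing graphs on which it stabilizes every generic target for all reciprocal weights, that is, positive weights that agree on the two directions of a two-way edge. Two conditions are necessary and sufficient. First, each strongly connected component is either undirected or a ring that senses no outside agent. Second, the outside agents sensed by a component lie in one bearing rigid subgraph downstream of it. On these graphs all Filippov solutions converge exponentially, collisions included, to a configuration in which every edge has its desired bearing or zero length. The characterization also holds for the usual unit weights, except possibly when a terminal component is complete up to one vertex. In leader-follower networks with two or more leaders fixed at their target positions, neither this exception nor zero-length edges occur.

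## I. INTRODUCTION

A camera tells a robot the direction of another robot but not its distance, and the robot being watched need not be looking back. Formation control with cameras is therefore a bearing-only problem on a directed graph. The two standard controllers for single integrators are the gradient controller of [1] and the projection controller of [2]. Both were designed for undirected graphs. For such graphs with stationary leaders, exponential convergence of the gradient controller in the absence of collisions is shown in [3].

For directed graphs, convergence has been established one family at a time. The projection controller has been analyzed on leader-first follower graphs [4] and their ordered extensions [5], and bearing-only control on directed cycles is studied in [6]. Karimian and Tron [7] treated the gradient controller on directed cycles, assuming no collisions, and on acyclic graphs, where the equilibrium reached may have the wrong bearings.

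In the other direction, [7] gives a four-agent formation with an unstable Jacobian, which also refutes a conjecture of [8] on the spectrum of the bearing Laplacian. Further numerical examples appear in [9]. In the parallel theory of distance-based control, [10] gives a spectral test for a given target, and characterizes local stability at every generic target among acyclic orientations.

***Paper motivation.*** A sensing graph is often fixed while the desired formation changes from task to task. A designer then needs to know which graphs can be used with any target. For graphs with cycles, stability is left open in [7], and it is listed as open for general directed graphs in [5]. The known examples do not show whether instability is exceptional, or which feature of the graph causes it.

***Paper contributions.*** We consider single integrators with a common reference frame. We give a necessary and sufficient condition on an arbitrary directed graph for the gradient controller to stabilize all generic targets under all reciprocal weights (Theorem 1). When it holds, convergence is global and exponential, although some edges may shrink to zero length.

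The main step is to show that a one-way edge on a directed cycle makes an open set of targets unstable (Theorem 2). This holds for any fixed positive weights, unless the component containing the cycle senses no outside agent and is either a ring or complete up to one vertex. Rings of this kind are always stable. The almost complete components have unstable targets for almost all weights, and we leave them undecided for unit weights. The instability result also applies to the projection controller, and it identifies the graphs on which the conjecture of [8] holds for all reciprocal weights.

## II. NOTATION AND PRELIMINARIES

### A. General notation

The workspace is $\mathbb R^d$ with $d\ge2$. For $\mathbf v\ne\mathbf 0$, let $\mathbf P(\mathbf v)=\mathbf I-\mathbf v\mathbf v^{\mathsf T}/\|\mathbf v\|^2$. A configuration $\mathbf x\in\mathbb R^{dn}$ lists the positions $\mathbf x_1,\dots,\mathbf x_n$. Its restriction to a set $W$ of agents is $\mathbf x_W$, and $d_{ij}=\|\mathbf x_j-\mathbf x_i\|$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost all configurations are generic.

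### B. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops. If $(i,j)\in\mathcal E$, we write $i\to j$, say that $i$ *senses* $j$, and call $j$ the head of the edge. The edge is *two-way* if also $j\to i$, and *one-way* otherwise. *Weights* are numbers $a_{ij}$ that are positive on edges and zero elsewhere. They are *reciprocal* if $a_{ij}=a_{ji}$ on two-way edges, which is the convention for weighted graphs in [7].

A nonempty vertex set is *closed* if no edge leaves it. A *component* always means a strongly connected component. It is *terminal* if it is closed, and *undirected* if all edges inside it are two-way. In particular, a single vertex is undirected. For a component $T$, let $S(T)$ be the set of vertices outside $T$ that are sensed from $T$, and let $D(T)$ be the set of vertices outside $T$ that are reachable from $T$. The set $D(T)$ is empty or closed.

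**Definition 1.** A *ring* is a set of $m\ge3$ vertices that can be labeled $1,\dots,m$, modulo $m$, so that the edges among them are all the pairs $(i,i+1)$ together with a proper, possibly empty, subset of the pairs $(i+1,i)$.

A *near-clique* is a component with at least four vertices that is not undirected, but has a vertex whose removal leaves all remaining vertices sensing each other.

### C. Bearing rigidity

A *redrawing* of a graph at a configuration $\mathbf p$ is a configuration $\mathbf y$ such that

$$\mathbf y_j-\mathbf y_i=s_e(\mathbf p_j-\mathbf p_i)\quad\text{for every edge }e=(i,j),\tag{1}$$

for some real *scales* $s_e$. Edge directions play no role here. The graph is *rigid* if, at generic $\mathbf p$, every redrawing is *trivial*, meaning $\mathbf y_i=s\mathbf p_i+\mathbf b$ for some $s\in\mathbb R$ and $\mathbf b\in\mathbb R^d$. This is a rank condition, so it does not depend on the generic point chosen. Rigid graphs are described by a counting condition [11]. They are connected, and they include single vertices and complete graphs.

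The next fact belongs to the theory of parallel redrawings [11]. We include a direct proof.

**Lemma 1.** Let $\mathbf p$ be generic, and let $S$ be a nonempty vertex set of a graph $\mathcal H$ that is contained in no rigid subgraph. Then there are $j,k\in S$ and a redrawing $\mathbf y$ of $\mathcal H$ such that $\mathbf y_k-\mathbf y_j$ is not a multiple of $\mathbf p_k-\mathbf p_j$.

*Proof.* Say that an edge set *locks* $\{j,k\}$ if $\mathbf y_k-\mathbf y_j$ is a multiple of $\mathbf p_k-\mathbf p_j$ in all its redrawings. We first show that a locked pair lies in a rigid subgraph. This is clear if the pair is adjacent. Otherwise let $F$ be a minimal locking set, let $e_0=(j,k)$, and define

$$(\mathbf R\mathbf q)_e=\mathbf P(\mathbf p_l-\mathbf p_i)(\mathbf q_l-\mathbf q_i),\qquad e=(i,l)\in F\cup\{e_0\}.$$

Let $\mathbf y$ be a redrawing of $F$, hence of $F\cup\{e_0\}$, with scales $s_e$. The system (1) is linear in $(\mathbf y,s)$. Its rank is maximal at a generic point, and therefore constant near $\mathbf p$. So for any $\mathbf q$, the solution $(\mathbf y,s)$ extends to a smooth family of solutions at $\mathbf p+\tau\mathbf q$. Differentiating at $\tau=0$ and projecting gives

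$$(\mathbf R\mathbf y')_e=s_e(\mathbf R\mathbf q)_e .$$

Thus the range of $\mathbf R$ is invariant under edgewise multiplication by $s_e$. It is then invariant under multiplication by any polynomial in $s_e$, and in particular by the indicator of $\{e:s_e=s_{e_0}\}$.

Let $F_0=\{e\in F:s_e=s_{e_0}\}$, and let $\mathbf q$ be a redrawing of $F_0$. Multiplying $\mathbf R\mathbf q$ by this indicator gives a vector in the range of $\mathbf R$ that vanishes on $F$ and equals $(\mathbf R\mathbf q)_{e_0}$ on $e_0$. Since $F$ locks the pair, $(\mathbf R\mathbf q)_{e_0}=\mathbf 0$. Hence $F_0$ locks the pair, and $F_0=F$ by minimality.

Every redrawing of $F$ therefore has equal scales on all edges, so the connected part of $F$ containing $j$ is rigid. This part contains $k$, since otherwise it could be translated independently of $k$.

Finally, suppose that all pairs in $S$ are locked, and choose a rigid subgraph for each pair. A redrawing of their union has a single scale $s_{jk}$ on the subgraph chosen for $\{j,k\}$. For distinct $j,k,l\in S$,

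$$s_{jk}(\mathbf p_k-\mathbf p_j)+s_{kl}(\mathbf p_l-\mathbf p_k)+s_{lj}(\mathbf p_j-\mathbf p_l)=\mathbf 0.$$

The three points are not collinear, so these scales agree. The union is connected, hence rigid, which is a contradiction. ∎

## III. BEARING-ONLY FORMATION CONTROL

Let $\mathbf x^*$ be a target with distinct positions. Write $\mathbf u_{ij}=(\mathbf x_j-\mathbf x_i)/d_{ij}$ for the bearings and $\mathbf u_{ij}^*$ for their values at the target. The controller of [1], [7], with weights, is

$$\dot{\mathbf x}_i=\sum_j a_{ij}(\mathbf u_{ij}-\mathbf u_{ij}^*).\tag{2}$$

A *solution* is a locally absolutely continuous curve that satisfies (2) almost everywhere, where $\mathbf u_{ij}=-\mathbf u_{ji}$ may be any vector in the closed unit ball when $d_{ij}=0$. This includes all Filippov solutions. The differential inclusion is bounded and upper semicontinuous with compact convex values, so solutions exist for all $t\ge0$.

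The closure of the set of configurations with the desired bearings is the polyhedral cone

$$\mathcal X^*=\{\mathbf x:\ \mathbf x_j-\mathbf x_i\in\mathbb R_{\ge0}\,\mathbf u_{ij}^*\ \text{ for all }(i,j)\in\mathcal E\}.$$

**Definition 2.** The controller *stabilizes* $\mathbf x^*$ if $\mathbf x^*$ is Lyapunov stable and $\operatorname{dist}(\mathbf x(t),\mathcal X^*)\to0$ for every solution.

Zero-length edges have to be allowed even for undirected graphs. Two agents that start with exactly the reversed bearing move toward each other and can stay together after they meet. Lyapunov stability excludes such a collapse for initial conditions near the target.

Consider the following conditions on $\mathcal G$.

- **(C1)** Every component is undirected or is a terminal ring.
- **(C2)** For every nonterminal component $T$, the set $S(T)$ is contained in a rigid subgraph of the graph induced on $D(T)$.

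**Theorem 1.** Let $\mathcal G$ be any directed graph and let $d\ge2$.

1. Suppose that (C1) and (C2) hold, the weights are reciprocal, and $\mathbf x^*$ is generic. Then (2) stabilizes $\mathbf x^*$. Moreover, for every $R$ there are $C,\gamma>0$ such that each solution with $\|\mathbf x(0)\|\le R$ has a limit $\bar{\mathbf x}\in\mathcal X^*$ and
$$\|\mathbf x(t)-\bar{\mathbf x}\|\le Ce^{-\gamma t}.\tag{3}$$
2. Fix any weights. Assume either that $\mathcal G$ has no terminal near-clique, or that edges with a common head have distinct weights. If (2) stabilizes every generic target, then (C1) and (C2) hold.

In particular, (2) stabilizes every generic target for all reciprocal weights if and only if (C1) and (C2) hold. If $\mathcal G$ has no terminal near-clique, the same equivalence holds for unit weights alone.

The last two assertions follow from parts 1 and 2, since reciprocal weights can be chosen distinct on distinct pairs of vertices. We prove part 1 in Section IV and part 2 in Section V.

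## IV. STABLE TOPOLOGIES

In this section the weights are reciprocal. The positive constants $C,c,\gamma$ may change from line to line. They depend only on the graph, the weights, the target and $R$.

We use the edge potential of [1], written as

$$\psi_{ij}=d_{ij}-\mathbf u_{ij}^{*\mathsf T}(\mathbf x_j-\mathbf x_i)=\tfrac12d_{ij}\|\mathbf u_{ij}-\mathbf u_{ij}^*\|^2 .$$

The first expression shows that $\psi_{ij}$ is convex and $2$-Lipschitz in $\mathbf x_j-\mathbf x_i$. Its subgradients are exactly the admissible values of $\mathbf u_{ij}-\mathbf u_{ij}^*$, also at a collision.

**Lemma 2.** Fix the positions of some agents, possibly none, and let $F\subseteq\mathcal E$. Let $\mathcal Y$ be the set of positions of the other agents for which $\psi_{ij}=0$ on $F$. If $\mathcal Y\neq\emptyset$, then all positions $\mathbf x$ of these other agents satisfy

$$\operatorname{dist}(\mathbf x,\mathcal Y)^2\le C\sum_{(i,j)\in F}d_{ij}\psi_{ij},$$

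where $C$ depends only on the graph and the target.

*Proof.* Hoffman's bound [12] states that the distance to a nonempty polyhedron $\{\mathbf A\mathbf x\le\mathbf b\}$ is at most $C\|(\mathbf A\mathbf x-\mathbf b)_+\|$, with $C$ depending only on $\mathbf A$. The set $\mathcal Y$ is defined by $\mathbf P(\mathbf u_{ij}^*)(\mathbf x_j-\mathbf x_i)=\mathbf 0$ and $\mathbf u_{ij}^{*\mathsf T}(\mathbf x_j-\mathbf x_i)\ge0$. The residual of these constraints on one edge is the distance from $\mathbf x_j-\mathbf x_i$ to the ray $\mathbb R_{\ge0}\mathbf u_{ij}^*$. Its square is at most $\|\mathbf x_j-\mathbf x_i-d_{ij}\mathbf u_{ij}^*\|^2=2d_{ij}\psi_{ij}$. ∎

### A. Undirected components

**Proposition 1.** Let $T$ be an undirected component and let $S=S(T)$, possibly empty. Suppose that $\|\mathbf x_S(t)-\bar{\mathbf x}_S\|\le Ce^{-\gamma t}$, where $\bar{\mathbf x}_j=s\mathbf x_j^*+\mathbf b$ on $S$ for some $s\ge0$ and $\mathbf b$. Then $\mathbf x_T$ converges with a bound of the form (3). In the limit, $\psi_{ij}=0$ on all edges with $i\in T$.

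*Proof.* Let $\Phi(\mathbf x_T,\mathbf x_S)$ be the sum of $a_{ij}\psi_{ij}$ over the edges with $i\in T$, counting each two-way pair once. By reciprocity, $-\dot{\mathbf x}_T$ is a subgradient of the convex function $\Phi(\cdot,\mathbf x_S(t))$. This function differs from $\Phi_0=\Phi(\cdot,\bar{\mathbf x}_S)$ by at most $\varepsilon(t)=Ce^{-\gamma t}$, uniformly in its argument.

The zero set $\mathcal Y$ of $\Phi_0$ contains the point $(s\mathbf x_i^*+\mathbf b)_{i\in T}$. We may assume that this point has norm at most $C$. Indeed, $\bar{\mathbf x}_S$ determines $s$ and $\mathbf b$ linearly if $|S|\ge2$. Otherwise we can take $s=0$, and also $\mathbf b=\mathbf 0$ if $S$ is empty.

For every $\mathbf y\in\mathcal Y$, the subgradient inequality gives

$$(\mathbf x_T-\mathbf y)^{\mathsf T}\dot{\mathbf x}_T\le\Phi(\mathbf y,\mathbf x_S)-\Phi(\mathbf x_T,\mathbf x_S)\le2\varepsilon(t)-\Phi_0(\mathbf x_T).\tag{4}$$

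Since $\varepsilon$ is integrable, $\|\mathbf x_T(t)\|\le C$. Let $\rho=\operatorname{dist}(\mathbf x_T,\mathcal Y)$. Lemma 2 now gives $\Phi_0(\mathbf x_T)\ge c\rho^2$. Taking $\mathbf y$ in (4) to be the projection of $\mathbf x_T$ onto $\mathcal Y$, we obtain

$$\tfrac{d}{dt}\tfrac12\rho^2\le2\varepsilon(t)-c\rho^2 .$$

Hence $\rho$ decays exponentially.

Now hold $\mathbf y$ fixed at the projection of $\mathbf x_T(t)$. Integrating (4) gives, for all $t'\ge t$,

$$\|\mathbf x_T(t')-\mathbf y\|^2\le\rho(t)^2+4\int_t^\infty\varepsilon .$$

So $\mathbf x_T$ converges exponentially, and its limit lies in $\mathcal Y$. ∎

### B. Rings

For a directed cycle with unit weights, [7] shows that the sum of the edge potentials is nonincreasing. We reweight this sum to allow two-way edges and general weights. Boundedness and a rate then follow from a Łojasiewicz-type length estimate, derived from an error bound as in [13].

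**Proposition 2.** On a terminal ring, for any target with distinct positions, every solution converges with a bound of the form (3). In the limit, $\psi_{ij}=0$ on all edges of the ring.

*Proof.* We may assume that the ring is the whole graph. Put $a_i=a_{i,i+1}$ and $\mathbf f_i=\mathbf u_{i,i+1}-\mathbf u_{i,i+1}^*$. Let $\chi_i=1$ if $(i,i+1)$ is two-way, and $\chi_i=0$ otherwise. Some $\chi_i$ is zero, so the cyclic recursion $r_i=1+\chi_{i-1}r_{i-1}$ defines positive integers. Set

$$\mathbf h_i=\frac{a_i}{r_i}\mathbf f_i,\qquad\mathbf g_i=\mathbf h_i-\mathbf h_{i-1},\qquad\Psi=\sum_i\frac{a_i}{r_i}\psi_{i,i+1}.$$

Then $-\mathbf g$ is a subgradient of $\Psi$, and (2) reads

$$\dot{\mathbf x}_i=a_i\mathbf f_i-\chi_{i-1}a_{i-1}\mathbf f_{i-1}=\mathbf h_i+(r_i-1)\mathbf g_i.\tag{5}$$

At any time where $\mathbf x$ and $\Psi(\mathbf x)$ are differentiable, the subgradient inequality applied forward and backward in time gives $\dot\Psi=-\mathbf g^{\mathsf T}\dot{\mathbf x}$. Since $\sum_i\mathbf g_i^{\mathsf T}\mathbf h_i=\frac12\|\mathbf g\|^2$,

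$$\dot\Psi=-\sum_i\left(r_i-\tfrac12\right)\|\mathbf g_i\|^2\le-\tfrac12\|\mathbf g\|^2.\tag{6}$$

Next we bound the perimeter $\ell=\sum_id_{i,i+1}$. Convexity and Lemma 2 give $\Psi\le\|\mathbf g\|\operatorname{dist}(\mathbf x,\mathcal X^*)\le C\|\mathbf g\|\sqrt{\ell\Psi}$, so

$$\Psi\le C\ell\|\mathbf g\|^2.\tag{7}$$

By (5), $\dot{\mathbf x}_{i+1}-\dot{\mathbf x}_i=r_{i+1}\mathbf g_{i+1}-(r_i-1)\mathbf g_i$, and thus $|\dot\ell|\le C\|\mathbf g\|$. While $\Psi>0$ we have $\ell>0$ and, using (6) and (7),

$$\frac{d}{dt}\sqrt\Psi\le-c\frac{\|\mathbf g\|}{\sqrt\ell},\qquad\frac{d}{dt}\sqrt\ell\le C\frac{\|\mathbf g\|}{\sqrt\ell}.$$

Hence $\sqrt\ell+C\sqrt\Psi$ is nonincreasing for a suitable $C$. If $\Psi$ reaches zero, then (6) gives $\mathbf g=\mathbf 0$ almost everywhere afterwards, and $\ell$ stays constant. In both cases $\ell\le C$. Now (6) and (7) imply $\Psi(t)\le Ce^{-\gamma t}$.

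It remains to rule out a drift of the whole ring. From $\|\mathbf u_{i,i+1}^*+\mathbf f_i\|\le1$ we get $\mathbf u_{i,i+1}^{*\mathsf T}\mathbf f_i\le-\frac12\|\mathbf f_i\|^2$. Summation by parts gives

$$c\|\mathbf h\|^2\le-\sum_i(\mathbf x_{i+1}^*-\mathbf x_i^*)^{\mathsf T}\mathbf h_i=\sum_i\mathbf x_i^{*\mathsf T}\mathbf g_i\le C\|\mathbf g\|.$$

Together with (5) and (6), this yields $\|\dot{\mathbf x}\|^4\le-C\dot\Psi$. By Hölder's inequality, $\int_t^{t+1}\|\dot{\mathbf x}\|\le C\Psi(t)^{1/4}$. Summing over unit intervals proves exponential convergence to a zero of $\Psi$. ∎

### C. Cascades of components

*Proof of Theorem 1, part 1.* Order the components so that each comes after all those it senses, and argue by induction. Terminal components are covered by Propositions 1 and 2.

A nonterminal component $T$ is undirected by (C1). By induction, the agents of $D(T)$ converge exponentially to a redrawing of the target with nonnegative scales. On the rigid subgraph given by (C2), this redrawing has the form $s\mathbf x_j^*+\mathbf b$ with $s\ge0$. So Proposition 1 applies to $T$. This proves (3).

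For Lyapunov stability, take $R=\|\mathbf x^*\|+1$. Given $\varepsilon>0$, choose $\tau$ with $2Ce^{-\gamma\tau}<\varepsilon/2$. The vector field is smooth near the equilibrium $\mathbf x^*$, so solutions that start close enough stay within $\varepsilon/2$ of it until time $\tau$. By (3), they then remain within $\varepsilon/2$ of $\mathbf x(\tau)$. ∎

## V. UNSTABLE TOPOLOGIES

In this section the weights are fixed and need not be reciprocal. The Jacobian of (2) at a target $\mathbf p$ is given by

$$(\mathbf J(\mathbf p)\boldsymbol\delta)_i=\sum_ja_{ij}\frac{\mathbf P(\mathbf p_j-\mathbf p_i)}{\|\mathbf p_j-\mathbf p_i\|}(\boldsymbol\delta_j-\boldsymbol\delta_i).\tag{8}$$

We call a matrix *unstable* if it has an eigenvalue with positive real part. If $\mathbf J(\mathbf p)$ is unstable, a nonconstant solution tends to $\mathbf p$ as $t\to-\infty$. Then $\mathbf p$ is not Lyapunov stable, and arbitrarily small bearing errors grow to a fixed size.

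### A. Separation of scales

Call a vertex set $U$ an *obstruction* if the weighted graph induced on $U$ has an unstable Jacobian at some planar target with distinct positions.

**Lemma 3.** If $\mathcal G$ contains an obstruction, then $\mathbf J$ is unstable on a nonempty open set of targets in $\mathbb R^{dn}$.

*Proof.* Embed the planar target $\mathbf p_U$ in $\mathbb R^d$. Displacements within the plane form an invariant subspace, so the Jacobian $\mathbf J_U$ of the induced graph remains unstable. Place $U$ at $\epsilon\mathbf p_U$ and the other agents at fixed, distinct, nonzero points. By (8), $\epsilon\mathbf J\to\operatorname{diag}(\mathbf J_U,\mathbf 0)$ as $\epsilon\downarrow0$. The claim follows from continuity of eigenvalues. ∎

We construct obstructions by first-order perturbation theory [14, Ch. II, Thm. 5.4]. Suppose that $\mathbf M(\epsilon)=\mathbf M_0+\epsilon\mathbf M_1+O(\epsilon^2)$ and that zero is a semisimple eigenvalue of $\mathbf M_0$. Let $\boldsymbol\Pi$ be the projection onto $\ker\mathbf M_0$ along the range of $\mathbf M_0$. Then each eigenvalue $\lambda$ of the *reduced matrix*

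$$\mathbf N=\boldsymbol\Pi\mathbf M_1|_{\ker\mathbf M_0}$$

gives an eigenvalue $\epsilon\lambda+o(\epsilon)$ of $\mathbf M(\epsilon)$. In particular, if $\mathbf N$ is unstable, so is $\mathbf M(\epsilon)$ for small $\epsilon>0$.

### B. A ring with one more agent

The first obstruction rests on the following effect. If the agents of a thin ring are displaced along its axis, a one-way edge makes the whole ring drift sideways. An outside agent that the ring senses unevenly converts this drift back into displacements along the axis. The shape of the ring sets the sign of the resulting feedback.

**Lemma 4.** Let $\{1,\dots,m\}$ be a ring and let $v$ be another vertex. If $a_{1v},\dots,a_{mv}$ are not all equal, then $\{1,\dots,m,v\}$ is an obstruction.

*Proof.* Put $\alpha_i=a_{iv}$. Since $m\ge3$, we can choose distinct numbers $\tau_1,\dots,\tau_m$ such that the vector $\tau$ is not in the span of $\mathbf 1$ and $\alpha$. For $q\in\mathbb R^m$, to be chosen later, set

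$$\mathbf p_i=(\tau_i,\epsilon q_i),\qquad\mathbf p_v=\frac{(1,-1)}{2\sqrt2\,\epsilon}.$$

For distinct ring vertices let

$$w_{ij}=\frac{a_{ij}}{|\tau_j-\tau_i|},\qquad\sigma_{ij}=\sigma_{ji}=\frac{q_j-q_i}{\tau_j-\tau_i}.$$

The coefficient of a ring edge in (8) is

$$w_{ij}\begin{bmatrix}0&-\epsilon\sigma_{ij}\\-\epsilon\sigma_{ij}&1\end{bmatrix}+O(\epsilon^2).$$

The coefficient of an edge to or from $v$ is its weight times $\epsilon\boldsymbol\nu\boldsymbol\nu^{\mathsf T}+O(\epsilon^2)$, where $\boldsymbol\nu=(1,1)$. This gives an expansion $\mathbf J=\mathbf M_0+\epsilon\mathbf M_1+O(\epsilon^2)$.

Write $\boldsymbol\delta_i=(\xi_i,\eta_i)$. The matrix $\mathbf M_0$ generates the consensus system $\dot\eta_i=\sum_jw_{ij}(\eta_j-\eta_i)$ on the ring, and leaves all other coordinates constant. The ring is strongly connected, so this consensus system has a simple zero eigenvalue, with a positive left eigenvector $\pi$ normalized by $\sum_i\pi_i=1$. Hence zero is semisimple for $\mathbf M_0$. The kernel has coordinates $(\xi,\eta,\boldsymbol\delta_v)$, where $\eta$ is the common value of the $\eta_i$. The projection $\boldsymbol\Pi$ replaces every $\eta_i$ by $\sum_j\pi_j\eta_j$.

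The equations for $\pi$ say that the net flow

$$\mu=\pi_iw_{i,i+1}-\pi_{i+1}w_{i+1,i}$$

is independent of $i$. Evaluating it on a one-way edge shows that $\mu>0$. Combining the two directions of each ring edge, we find that the reduced matrix $\mathbf N(q)$ is the matrix of

$$\begin{aligned}
\dot\xi_i&=\alpha_i(\boldsymbol\nu^{\mathsf T}\boldsymbol\delta_v-\xi_i-\eta),\\
\dot\eta&=\sum_i\pi_i\alpha_i(\boldsymbol\nu^{\mathsf T}\boldsymbol\delta_v-\xi_i-\eta)-\mu\sum_i\sigma_{i,i+1}(\xi_{i+1}-\xi_i),\\
\dot{\boldsymbol\delta}_v&=\boldsymbol\nu\sum_ia_{vi}(\xi_i+\eta-\boldsymbol\nu^{\mathsf T}\boldsymbol\delta_v).
\end{aligned}$$

Only the entries in row $\eta$ and the columns $\xi_i$ depend on $q$. The entry in row $\xi_i$ and column $\eta$ is $-\alpha_i$. Therefore $\operatorname{tr}\mathbf N(q)=\operatorname{tr}\mathbf N(0)$, while

$$\operatorname{tr}\big(\mathbf N(q)^2\big)=\operatorname{tr}\big(\mathbf N(0)^2\big)+2\mu\sum_i\frac{\alpha_{i+1}-\alpha_i}{\tau_{i+1}-\tau_i}\,(q_{i+1}-q_i).$$

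The last sum vanishes for all $q$ only if all the quotients are equal. In that case $\alpha$ would be a nonconstant affine function of $\tau$, contrary to the choice of $\tau$. So we can choose $q$ with $\operatorname{tr}(\mathbf N^2)>(\operatorname{tr}\mathbf N)^2$.

If all eigenvalues $\lambda_k$ of $\mathbf N$ had nonpositive real parts, we would have

$$\operatorname{tr}(\mathbf N^2)\le\sum_k(\operatorname{Re}\lambda_k)^2\le\Big(\sum_k\operatorname{Re}\lambda_k\Big)^2=(\operatorname{tr}\mathbf N)^2.$$

Hence $\mathbf N$ is unstable. ∎

The second obstruction covers a stationary agent that the whole ring senses, even with equal weights. Here a small triangle acts as a lever inside the feedback loop.

**Lemma 5.** Suppose that every vertex of a ring senses an outside vertex $v$, and that $v$ senses no vertex of the ring. Then the ring together with $v$ is an obstruction.

*Proof.* Label the ring so that $(m,1)$ is one-way. For $\kappa>0$, set

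$$\mathbf p_v=\mathbf 0,\quad\mathbf p_1=\epsilon(0,1),\quad\mathbf p_m=\epsilon(1,\kappa),\quad\mathbf p_i=(i,0)\ \ (1<i<m).$$

Restrict $\mathbf J$ to the invariant subspace $\boldsymbol\delta_v=\mathbf 0$, and write $\boldsymbol\delta_i=(\xi_i,\eta_i)$. Then $\epsilon\mathbf J=\mathbf M_0+\epsilon\mathbf M_1+O(\epsilon^2)$. Here $\mathbf M_0$ comes from the short edges $(1,v)$, $(m,v)$ and $(m,1)$. The matrix $\mathbf M_1$ comes from the remaining edges, which are horizontal at $\epsilon=0$.

The matrix $\mathbf M_0$ is block triangular, and its only nonzero rows are those of $\xi_1$ and $\boldsymbol\delta_m$. The first reads $\dot\xi_1=-a_{1v}\xi_1$. The diagonal block of agent $m$ is negative definite, because its two short edges are not parallel. Thus $\mathbf M_0$ has rank three and three nonzero eigenvalues, so zero is semisimple. The kernel is given by

$$\boldsymbol\delta_1=\eta_1(0,1),\qquad\boldsymbol\delta_m=\eta_1(1,\kappa),$$

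which describes a dilation of the small triangle. The variables $\eta_1,\boldsymbol\delta_2,\dots,\boldsymbol\delta_{m-1}$ are coordinates on the kernel. They vanish on the range of $\mathbf M_0$, so $\boldsymbol\Pi$ preserves them.

In the reduced system the $\xi_i$ are constant, and

$$\dot\eta_i=\sum_jw_{ij}(\eta_j-\eta_i)\quad(1\le i<m),\qquad\eta_v=0,\quad\eta_m=\kappa\eta_1.$$

The sum runs over the edges that are not short, and the coefficients $w_{ij}>0$ do not depend on $\kappa$. Let $\mathbf A$ be the matrix of this system. Its off-diagonal entries are nonnegative. Its diagonal does not depend on $\kappa$, because agent $1$ does not sense agent $m$. Choose $c$, independent of $\kappa$, such that $\mathbf A+c\mathbf I$ is nonnegative.

The product of the entries of $\mathbf A$ along the cycle $1\to2\to\dots\to m-1\to1$ is at least a positive constant times $\kappa$. So the spectral radius of $\mathbf A+c\mathbf I$ exceeds $c$ for large $\kappa$. By the Perron–Frobenius theorem, $\mathbf A$ then has a positive eigenvalue. ∎

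### C. General directed graphs

**Theorem 2.** Let $T$ be a component that is neither undirected nor a terminal ring. If $T$ is a terminal near-clique, assume also that edges with a common head have distinct weights. Then $\mathbf J$ is unstable on a nonempty open set of targets.

*Proof.* Suppose not. Lemmas 3–5 give two rules.

- **(R1)** All vertices of a ring sense the same outside vertices, with the same weights.
- **(R2)** An outside vertex that is sensed by a ring senses some vertex of that ring.

We show that $T$ is then a terminal near-clique in which two edges with a common head have equal weights. Note that the vertices of any directed triangle with a one-way edge form a ring.

*Step 1: $T$ contains a ring.* A one-way edge inside $T$ lies on a directed cycle. Take a shortest directed cycle in $T$ that contains a one-way edge. A one-way chord would lie on a shorter such cycle. A two-way chord would give two shorter directed cycles, one of which contains the original one-way edge. So there is no chord, and the vertices of the cycle form a ring.

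*Step 2: $T$ contains a ring with three vertices.* The ring of Step 1 is not closed, since $T$ is not a terminal ring. By (R1) and (R2), some outside vertex $v$ is sensed by the whole ring and senses at least one of its vertices. In particular, $v\in T$ and $|T|\ge4$.

If $v$ senses the whole ring, choose a one-way edge $(i,i+1)$. Otherwise, choose $i$ such that $v$ senses $i$ but not $i+1$. In both cases $i\to i+1\to v\to i$ is a directed triangle with a one-way edge.

Fix such a ring $\Delta$ with its cyclic order. Let $Q$ be the set of outside vertices that it senses. This set is nonempty because $|T|\ge4$. By (R1), each vertex of $\Delta$ senses all of $Q$.

*Step 3: for each $v\in Q$, we can label $\Delta$ cyclically as $1\to2\to3\to1$ so that $(1,2)$ is one-way, $(2,3)$ is two-way, and $v$ senses $2$ and $3$.*

First suppose that $v$ senses all of $\Delta$. Let $(i,j)$ be a one-way edge of $\Delta$ and let $k$ be the third vertex. Then $\{i,j,v\}$ is a ring and $v\to k$, so (R1) gives $i\to k$. Thus the edge preceding any one-way edge is two-way. It follows that $\Delta$ has exactly one one-way edge, which we label $(1,2)$.

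Otherwise, by (R2), we can label $\Delta$ so that $v$ senses $3$ but not $1$. Then $3\to1\to v\to3$ is a ring. Since $1\to2$, rule (R1) gives $3\to2$ and $v\to2$. If also $2\to1$, then $2\to1\to v\to2$ would be a ring, and $2\to3$ would force $1\to3$. All edges of $\Delta$ would then be two-way, which is impossible. So $(1,2)$ is one-way.

In a cyclic sequence of three edges, a one-way edge is followed by a two-way edge at most once. The labeling is therefore the same for all $v\in Q$.

*Step 4: $T=\Delta\cup Q$.* Each $v\in Q$ lies in a ring with vertex $1$. This ring is $\{1,2,v\}$ if $v\to1$, and $\{3,1,v\}$ otherwise. By (R1), the vertices outside $\Delta\cup\{v\}$ sensed by $v$ are exactly those sensed by $1$, namely $Q\setminus\{v\}$.

Hence $\Delta\cup Q$ is closed and strongly connected, so it equals $T$. All vertices of $\{2,3\}\cup Q$ sense each other, so $T$ is a terminal near-clique. Finally, (R1) gives $a_{1v}=a_{2v}$ for $v\in Q$, contrary to the assumption. ∎

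*Proof of Theorem 1, part 2.* Every nonempty open set contains a generic target, so Theorem 2 gives (C1).

Suppose that (C2) fails at $T$. Write $D=D(T)$ and choose $\mathbf x_D^*$ generic. Let $j,k\in S(T)$ and the redrawing $\mathbf y$ of the graph on $D$ be given by Lemma 1. For small $\tau>0$, the configuration $\tilde{\mathbf x}_D=\mathbf x_D^*+\tau\mathbf y$ has the desired bearings on $D$. The vectors $\tilde{\mathbf x}_k-\tilde{\mathbf x}_j$ and $\mathbf x_k^*-\mathbf x_j^*$ are linearly independent, so some $\boldsymbol\nu$ satisfies

$$\boldsymbol\nu^{\mathsf T}(\mathbf x_k^*-\mathbf x_j^*)>0>\boldsymbol\nu^{\mathsf T}(\tilde{\mathbf x}_k-\tilde{\mathbf x}_j).$$

Ignoring edge directions, there is a path from $j$ to $k$ whose interior lies in $T$. Extend $\mathbf x_D^*$ to a generic target for which $\boldsymbol\nu^{\mathsf T}\mathbf x_i^*$ increases strictly along this path. This is possible because the requirement defines a nonempty open set of positions for the remaining agents.

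Every $\mathbf x\in\mathcal X^*$ then satisfies $\boldsymbol\nu^{\mathsf T}(\mathbf x_k-\mathbf x_j)\ge0$. But $D$ is closed, so a solution with $\mathbf x_D(0)=\tilde{\mathbf x}_D$ has $\mathbf x_D(t)=\tilde{\mathbf x}_D$ for all $t$. Its distance from $\mathcal X^*$ is bounded away from zero, which is a contradiction. ∎

## VI. CONSEQUENCES AND EXAMPLES

### A. Rigid formations and leaders

For a rigid graph and a generic target, $\mathcal X^*$ consists of the configurations $s\mathbf x_i^*+\mathbf b$ with $s\ge0$. In this case local stability at all generic targets already forces global convergence.

**Corollary 1.** Let $\mathcal G$ be rigid, with no terminal near-clique, and fix reciprocal weights. The following are equivalent.

1. Every generic target is Lyapunov stable, and solutions starting near it approach $\mathcal X^*$.
2. The controller stabilizes every generic target, with the bound (3).
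3. Condition (C1) holds, and every closed set induces a rigid graph.

*Proof.* Statement 3 implies (C2), and hence statement 2, which implies statement 1. Assume statement 1. Theorem 2 gives (C1). If a closed set $W$ had a nontrivial redrawing $\mathbf y$, its agents would remain at $\mathbf x_W^*+\tau\mathbf y$ for any small $\tau\neq0$. The solution could then not approach $\mathcal X^*$. ∎

In the usual leader-follower setting the characterization has no exceptions, even for unit weights.

**Corollary 2.** Suppose that the terminal components of $\mathcal G$ are two or more single vertices, called leaders, which are placed at their target positions. Let $\hat{\mathcal G}$ be obtained by adding all edges between leaders. Fix reciprocal weights. Then every generic target is a globally asymptotically stable equilibrium of the followers if and only if

- no one-way edge of $\mathcal G$ lies on a directed cycle, and
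- every closed set of $\hat{\mathcal G}$ induces a rigid subgraph of $\hat{\mathcal G}$.

If these conditions hold, convergence is exponential as in (3). If they fail, some generic target is not even locally asymptotically stable.

*Proof.* Under the two conditions, $\hat{\mathcal G}$ is rigid and satisfies (C1) and (C2). Give the added edges unit weights. They do not move the leaders, so Theorem 1 gives exponential convergence to $s\mathbf x_i^*+\mathbf b$ and Lyapunov stability. Two fixed leaders force $s=1$ and $\mathbf b=\mathbf 0$.

If the first condition fails, Theorem 2 applies to a nonterminal component. The leader rows of $\mathbf J$ vanish, so the unstable eigenvalue belongs to the follower block.

If the second condition fails, some closed set of $\hat{\mathcal G}$ has a nontrivial redrawing. This set contains all leaders, and the leaders induce a rigid graph. After subtracting a trivial redrawing, we may assume that the redrawing vanishes on them. It then gives stationary positions for this set that are arbitrarily close to the target and different from it. ∎

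### B. Other controllers

Theorem 2 depends only on the Jacobian. It therefore applies to every smooth controller whose edge terms are $a_{ij}(\mathbf u_{ij}-\mathbf u_{ij}^*)+O(\|\mathbf u_{ij}-\mathbf u_{ij}^*\|^2)$. This includes the projection controller of [2], [4], [5], because

$$-\mathbf P(\mathbf u)\mathbf u^*=(\mathbf u-\mathbf u^*)-\tfrac12\|\mathbf u-\mathbf u^*\|^2\,\mathbf u .$$

The linear controller of [8] is governed by the bearing Laplacian. Its weighted form is

$$(\mathbf L_B\boldsymbol\delta)_i=\sum_ja_{ij}\mathbf P(\mathbf u_{ij}^*)(\boldsymbol\delta_i-\boldsymbol\delta_j).$$

**Corollary 3.** The eigenvalues of $\mathbf L_B$ have nonnegative real parts for all reciprocal weights and all targets with distinct positions if and only if (C1) holds.

*Proof.* Multiplying or dividing each weight by the target length of its edge preserves reciprocity. So $-\mathbf L_B$ and $\mathbf J$ range over the same set of matrices, and necessity follows from Theorem 2.

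For sufficiency, note that $\mathbf J$ is block triangular with one diagonal block for each component. The block of an undirected component is symmetric and negative semidefinite. On a terminal ring the target is Lyapunov stable, by Proposition 2 and the argument in Section IV-C. Its block is therefore not unstable. ∎

### C. Examples

All weights below equal one.

The unstable example of [7] has edges $1\to2\to4\to3\to1$ and $1\to4$. The vertices $1,4,3$ form a ring, and only one of them senses vertex $2$. This is the situation of Lemma 4. The positions reported in [7] for these three agents, $(0,0)$, $(2,-2)$ and $(3,-4)$, are close to collinear, as in our construction.

The nonpersistent acyclic example of [7] has edges $2\to4$ and $3\to4$, and agent $1$ senses $2$, $3$ and $4$. It satisfies (C1). It violates (C2), because the path on the vertices $2,4,3$ is not rigid.

Finally, take the directed triangle $1\to2\to3\to1$, a two-way edge between $4$ and $5$, and the edges $4\to1$, $4\to2$ and $5\to3$. Both closed sets, $\{1,2,3\}$ and $\{1,\dots,5\}$, induce rigid graphs. By Corollary 1, every generic target is stabilized. If agent $1$ also uses the bearing of agent $4$, the graph becomes a single component that is not undirected, not a ring and not a near-clique. By Theorem 2, this one additional measurement makes an open set of targets unstable.

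## VII. CONCLUSIONS

We determined the directed graphs on which the bearing-only gradient controller stabilizes all generic targets for all reciprocal weights. One-way sensing is allowed between components and inside terminal rings, and the outside agents sensed by each component must lie in a rigid subgraph downstream of it.

Two questions remain open. We have not decided the case of terminal near-cliques with special weights, such as the complete graph on four vertices with one direction of one edge removed and all weights equal. Also, the unstable targets that we construct contain nearly collinear or closely spaced agents. A graph that violates (C1) may still stabilize particular targets, and our results do not describe that set of targets.
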